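\documentclass[10pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[text={6.5in,9.5in},centering]{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\SU}{\operatorname{SU}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\fg}{\mathfrak g}
\newcommand{\ft}{\mathfrak t}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
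\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Geodesic Connectedness of Compact Lorentzian Manifolds\\ with Conjugate Points on All Lightlike Geodesics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Compact Lorentzian Manifolds and the Two-Point Problem}

Let $M$ be a compact connected manifold without boundary, and let $g$ be a smooth metric on $M$ of signature $(-,+,\dots,+)$. A vector $v\neq0$ is timelike, lightlike or spacelike if $g(v,v)$ is negative, zero or positive, respectively. The length of a geodesic $\gamma\colon[0,1]\to M$ is $|g(\dot\gamma,\dot\gamma)|^{1/2}$. For given $q_0,q_1\in M$, consider the problem
\begin{align}
&\nabla_{\dot\gamma}\dot\gamma=0, \label{pr1}\\
&\gamma(0)=q_0,\qquad \gamma(1)=q_1. \label{pr2}
\end{align}
The manifold is \emph{geodesically connected} if this problem has a solution for all $q_0$, $q_1$.

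Timelike and lightlike geodesics are the normal and abnormal extremal trajectories in the problem of maximizing the Lorentzian length. Ali and Sachkov \cite{AS} computed them for a left-invariant metric on $\SU(2)$, studied conjugate points, and observed that closed timelike curves rule out longest curves. So maximization does not solve \eqref{pr1}, \eqref{pr2} there. In fact, an open part of that group is not reached by any extremal trajectory from the identity (Example \ref{ex_su2}). We show that conjugate points and contractible closed timelike curves together force the existence of spacelike solutions. Our assumption is the following:
\begin{itemize}
\item[(C)] \emph{every inextendible lightlike geodesic contains a pair of conjugate points.}
\end{itemize}

\begin{theorem}\label{th_main}
Let $(M,g)$ be a compact connected Lorentzian manifold satisfying {\rm(C)}. Then any two points $q_0,q_1\in M$ are joined by a sequence of geodesics whose lengths tend to infinity. These geodesics can be chosen spacelike if $M$ contains a contractible closed timelike curve, and timelike otherwise.
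\end{theorem}

No symmetry, causality condition or geodesic completeness is assumed. In Section \ref{sec_appl} we verify (C) under the usual energy conditions with lightlike completeness, and for all compact homogeneous Lorentzian manifolds with finite fundamental group. We also show that all left-invariant Lorentzian metrics on a compact connected Lie group are geodesically connected if and only if the group is abelian or semisimple.

Theorem \ref{th_main} is a Lorentzian counterpart of the theorem of Morse and Serre \cite{Serre}; as in that theorem, the segments may run along a single closed geodesic. Some assumption is needed, since there are Lorentzian tori that are not geodesically connected \cite[Example 3.2]{S1}. The earlier general criteria known to us rest on a global splitting \cite{BFM}, on global hyperbolicity and a causal Killing field (see \cite{BC} and the references there), or on properness-type properties of the exponential map \cite{CFH}. For compact manifolds, the closest result is the geodesic connectedness of static ones \cite{CMP,S2}. Their universal covering is globally hyperbolic, which is impossible when the fundamental group is finite.

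In Sections \ref{sec_index}--\ref{sec_space} we assume (C). After passing to a double covering if necessary, we also assume that $M$ is time-oriented. Timelike curves are piecewise smooth and future-directed.

\section{Conjugate Points and the Index}\label{sec_index}

\subsection{Short Geodesics}

Choose a future-directed vector field $K$ with $g(K,K)=-1$ and put
$$
\theta=-g(K,\cdot),\qquad h=g+2\theta\otimes\theta,\qquad g_\lambda=g-\lambda h,\quad \lambda\in[0,1/2].
$$
The metric $h$ is Riemannian; denote its norm by $|\cdot|$ and its distance by $\rho$. The metrics $g_\lambda$ are Lorentzian, and
\begin{equation}\label{cone}
|v|\leq\sqrt2\,|\theta(v)|\qquad\text{if } g(v,v)\leq0 .
\end{equation}
By compactness, there is $\kappa$ such that every nonconstant $g_\lambda$-geodesic satisfies
\begin{equation}\label{speed}
\left|\frac{d}{dt}\ln|\dot\gamma|\right|\leq\kappa|\dot\gamma| .
\end{equation}
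Thus along an arc of $h$-length $T$ the speed $|\dot\gamma|$ changes by a factor of at most $e^{\kappa T}$. In particular, a nonconstant inextendible geodesic has infinite $h$-length in both directions.

Fix $r>0$ so small that $5r$ is less than the injectivity radius of $h$ and the following holds for all $\lambda\in[0,1/2]$.
\begin{itemize}
\item[(S1)] The $g_\lambda$-geodesics of $h$-length less than $6r$ have no conjugate points. If $\rho(x,y)<5r$, exactly one of them goes from $x$ to $y$ in unit time. We call it the \emph{chord}. Its initial velocity $v_\lambda(x,y)$ is smooth in $(\lambda,x,y)$. Both $|v_\lambda(x,y)|$ and the $h$-length of the chord lie between $0.9\rho(x,y)$ and $1.1\rho(x,y)$. We write
$$
v=v_0,\qquad W_\lambda=g_\lambda(v_\lambda,v_\lambda).
$$
\item[(S2)] If a $g$-timelike curve $c$ starts at $x$ and stays at distance less than $5r$ from $x$, then at its later points the vector $v(x,c(s))$ is future timelike and $\frac{d}{ds}\theta(v(x,c(s)))\geq\frac12|\dot c(s)|$.
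\item[(S3)] If $\theta(v(x,y))=0$, then $W_\lambda(x,y)\geq\frac14\rho(x,y)^2$.
\end{itemize}
Property (S2) follows from \cite[Lemma 5.33]{ON} and \eqref{cone}. Property (S3) follows from $v_\lambda=v+O(\rho^2)$ and the equality $g_\lambda=(1-\lambda)h$ on $\ker\theta$. For a chord $\gamma$, the first variation formula gives
\begin{equation}\label{firstvar}
dW_\lambda(\xi_0,\xi_1)=2g_\lambda(\dot\gamma(1),\xi_1)-2g_\lambda(\dot\gamma(0),\xi_0),\qquad
\partial_\lambda W_\lambda=-\int_0^1|\dot\gamma|^2dt\leq-\rho^2 .
\end{equation}

\subsection{The Index of a Geodesic}

Let $\gamma\colon[a,b]\to M$ be a $g_\lambda$-geodesic. Its index form is
$$
I(V,V)=\int_a^b\big(g_\lambda(V',V')-g_\lambda(\cR(V,\dot\gamma)\dot\gamma,V)\big)dt,
$$
where $V'$ is the covariant derivative and $\cR$ is the curvature tensor. Take a subdivision $a=t_0<\dots<t_k=b$ into arcs of $h$-length less than $5r$. Let $\cJ$ be the space of continuous fields along $\gamma$ that vanish at $a$, $b$ and are Jacobi fields on each arc. Such a field is determined by its values at the nodes $x_i=\gamma(t_i)$, and $2I|_\cJ$ is the Hessian of the function
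\begin{equation}\label{broken}
(x_1,\dots,x_{k-1})\mapsto\sum_{i=1}^k\frac{W_\lambda(x_{i-1},x_i)}{t_i-t_{i-1}} .
\end{equation}
The index of a quadratic form is the number of its negative squares. Define
$$
\ind\gamma=(\text{index of }I|_\cJ)-(k-1).
$$
This integer is a finite-dimensional substitute for the Maslov index of \cite{Helfer}. It may be negative. Let $\cJ^\perp\subset\cJ$ consist of the fields that are everywhere orthogonal to $\dot\gamma$.

We use the Morse index theorem for lightlike geodesics \cite[Section 10.3]{BEE}: on the piecewise smooth fields orthogonal to $\dot\gamma$ and vanishing at $a$, $b$, the index of $I$ equals the number of $t\in(a,b)$ conjugate to $a$, counted with multiplicity.

\begin{lemma}\label{lem_index}
\begin{itemize}
\item[$(a)$] The number $\ind\gamma$ does not depend on the subdivision or on the affine parameter. It is lower semicontinuous in $(\lambda,\gamma)$.
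\item[$(b)$] If the $h$-length of $\gamma$ is at most $T$, then $\ind\gamma\geq-T/r$. If $\gamma$ is cut into arcs $\gamma_1$, $\gamma_2$, then $\ind\gamma\geq\ind\gamma_1+\ind\gamma_2-1$.
\item[$(c)$] If $\gamma$ is lightlike, then $\ind\gamma$ equals the index of $I|_{\cJ^\perp}$, and also the number of $t\in(a,b)$ conjugate to $a$, counted with multiplicity. In this case $\ind\gamma\geq\ind\gamma_1+\ind\gamma_2$.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ A new node in $(t_{i-1},t_i)$ adds to $\cJ$ an $I$-orthogonal summand, consisting of the broken Jacobi fields supported in $[t_{i-1},t_i]$. By (S1), the form $I$ is nondegenerate on this summand, and it remains so when the velocity of the arc is scaled down to zero. For a constant arc it is a positive multiple of $g_\lambda$. Hence each new node increases the index by exactly one. A change of affine parameter multiplies $I$ by a positive number. Finally, one subdivision serves all nearby geodesics, and the index of a quadratic form is lower semicontinuous.

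$(b)$ For the first inequality, take a subdivision with $\lfloor T/r\rfloor$ interior nodes. For the second, make the cut point a node and restrict $I$ to the fields vanishing there.

$(c)$ Let $N\subset\cJ$ be the $(k-1)$-dimensional subspace of the fields $\varphi\dot\gamma$ with $\varphi$ piecewise affine. For $V\in\cJ$ the function $\psi=g_\lambda(V,\dot\gamma)$ is also piecewise affine and vanishes at $a$, $b$, and every such function occurs. We have
$$
I(\varphi\dot\gamma,V)=\int_a^b\dot\varphi\,\dot\psi\,dt .
$$
Therefore $N$ is isotropic, meets the kernel of $I|_\cJ$ trivially, and has $I$-orthogonal complement $\cJ^\perp$. Complete $N$ to a nondegenerate subspace of signature $(k-1,k-1)$, and let $N_1$ be the orthogonal complement of that subspace. Then $\cJ^\perp=N\oplus N_1$, so $\ind\gamma$ and the index of $I|_{\cJ^\perp}$ are both equal to the index of $I|_{N_1}$.

Any field orthogonal to $\dot\gamma$ and vanishing at $a$, $b$ is the $I$-orthogonal sum of an element of $\cJ^\perp$ and a field vanishing at all nodes. On the second summand $I\geq0$, by (S1) and the index theorem. So the same theorem identifies the index of $I|_{\cJ^\perp}$ with the number of conjugate points. The last inequality follows by restricting $I|_{\cJ^\perp}$ to the fields vanishing at the cut point.
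\end{proof}

\begin{lemma}\label{lem_growth}
For every $n\geq1$ there is $T_n>0$ such that every lightlike $g$-geodesic segment of $h$-length at least $T_n$ has $\ind\gamma\geq n$.
\end{lemma}

\begin{proof}
The lightlike vectors $w$ with $|w|=1$ form a compact set. By (C) and Lemma \ref{lem_index}$(c)$, the geodesic tangent to $w$ contains an arc of positive index. By semicontinuity, the corresponding arcs have positive index for all nearby $w$. Hence there is $T$ such that every point of a lightlike geodesic has an arc of positive index entirely within $h$-arclength $T$ of it. By Lemma \ref{lem_index}$(c)$, we can take $T_n=2nT$.
\end{proof}

\subsection{An A Priori Estimate}

The next statement takes the place of geodesic completeness and of the Palais--Smale condition.

\begin{proposition}\label{prop_bound}
For any $C>0$ and $j\in\Z$ there are $\eta,L>0$ with the following property. If $\lambda\leq\eta$ and $\gamma\colon[0,1]\to M$ is a $g_\lambda$-geodesic with
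$$
|g_\lambda(\dot\gamma,\dot\gamma)|\leq C,\qquad \ind\gamma\leq j,
$$
then $|\dot\gamma|\leq L$ on $[0,1]$.
\end{proposition}

\begin{proof}
Put $T=T_2$. By compactness and semicontinuity, there is $\eta>0$ such that a $g_\lambda$-geodesic of $h$-length $T$ has index at least $2$ whenever $\lambda\leq\eta$ and $|g_\lambda(\dot\gamma,\dot\gamma)|\leq\eta|\dot\gamma|^2$ at its initial point.

We may assume that $\gamma$ is nonconstant. Cut it into $m$ arcs of $h$-length $T$ and a last arc of $h$-length at most $T$. Call one of the first $m$ arcs slow if $|\dot\gamma|^2<C/\eta$ at its initial point. By \eqref{speed}, a slow arc takes time at least $Te^{-\kappa T}\sqrt{\eta/C}$. So the number $m_0$ of slow arcs is bounded independently of $\gamma$. The other $m-m_0$ arcs have index at least $2$. Lemma \ref{lem_index}$(b)$ gives
$$
j\geq\ind\gamma\geq 2(m-m_0)-(m_0+1)\frac Tr-m .
$$
This bounds $m$, hence the $h$-length of $\gamma$, and then \eqref{speed} bounds the speed.
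\end{proof}

\section{Controllability with Parameters}\label{sec_control}

We now show that the initial points of a family of long timelike curves can be moved continuously by a definite distance, even if the curves are almost lightlike. The only obstruction to first order comes from the abnormal extremals. A family of bounded dimension can be pushed off them, because their index is large. The idea that abnormal curves of large index are not seen by homotopies is due to Agrachev, Boarotto and Lerario \cite{ABL}, in the sub-Riemannian setting.

Fix $n\geq0$, and choose $m\geq2$ with $mr/2\geq T_{n+1}$. A \emph{chain} is a point $x=(x_0,\dots,x_m)\in M^{m+1}$ with $\rho(x_{i-1},x_i)<5r$ for all $i$. Its \emph{polygon} is formed by the $g$-chords between consecutive vertices. In this section we write
$$
\theta_i(x)=\theta(v(x_{i-1},x_i)),\qquad w_i(x)=W_0(x_{i-1},x_i),\qquad F=\max_{1\leq i\leq m}w_i,
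$$
$$
\cK=\{F\leq0,\ \theta_i=r\text{ for all }i\},\qquad \cT=\{F<0,\ r/2<\theta_i<2r\text{ for all }i\}.
$$
By \eqref{cone} and (S1), the set $\cK$ and the closure of $\cT$ are compact sets of chains. The polygons of chains in $\cT$ are timelike.

\begin{lemma}\label{lem_chain}
There is $\eps>0$ with the following property. For every closed manifold $P$ with $\dim P\leq n$, every continuous map $P\to\cK\cap\{F<0\}$ is homotopic in $\cT$, with the vertices $x_0$, $x_m$ fixed, to a map into $\{F\leq-\eps\}$.
\end{lemma}

\begin{proof}
We first claim that every $x^*\in\cK$ has a neighborhood $O$ and positive constants $a_0\leq1$, $\nu$, $C$, independent of $P$, with this property. For every compact $P'\subset P$ and every continuous $\psi\colon P'\to O\cap\{F<0\}$, there is a homotopy $\psi_a$, $0\leq a\leq a_0$, fixing $x_0$ and $x_m$, such that
\begin{equation}\label{local}
\dist(\psi_a,\psi)\leq Ca,\qquad F(\psi_a)\leq\tfrac12F(\psi)-\nu a^2 .
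\end{equation}
Steps $(a)$ and $(b)$ prove the claim, and step $(c)$ deduces the lemma. Differentials are taken at $x^*$ with respect to $x_1,\dots,x_{m-1}$.

$(a)$ Suppose that some vector $\xi$ satisfies $dw_i(\xi)<0$ for all $i$ with $w_i(x^*)=0$. In product coordinates put $\psi_a=\psi+a\xi$, and take $O$, $a_0$, $\nu$ small. For these $i$ we get $w_i(\psi_a)\leq w_i(\psi)-\nu a$. For the other $i$ we have $w_i(x^*)<0$, so $w_i(\psi_a)\leq\frac12w_i(\psi)-\nu$ by continuity. Since all $w_i(\psi)$ are negative, \eqref{local} follows.

$(b)$ Suppose that there is no such $\xi$. By the separation theorem, $\sum\mu_i\,dw_i=0$ for some $\mu_i\geq0$, not all zero, with $\mu_i=0$ whenever $w_i(x^*)<0$. Let $\gamma_i$ be the chords of $x^*$. By \eqref{firstvar}, this relation means that
$$
\mu_i\dot\gamma_i(1)=\mu_{i+1}\dot\gamma_{i+1}(0),\qquad i=1,\dots,m-1 .
$$
The velocities are nonzero. Hence all $\mu_i$ are positive, all $w_i(x^*)$ vanish, and every linear relation between the $dw_i$ is a multiple of this one. If the $i$-th chord is traversed in time $1/\mu_i$, the polygon becomes an unbroken lightlike geodesic $\gamma$, and $\sum\mu_iw_i$ is the function \eqref{broken}. The $h$-length of $\gamma$ is at least $mr/2$, so $\ind\gamma\geq n+1$.

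Since $\sum\mu_i\neq0$, the differentials $d(w_i-w_m)$, $i<m$, are independent. So near $x^*$ there are coordinates
$$
(x_0,\ x_m,\ w_1-w_m,\ \dots,\ w_{m-1}-w_m,\ z),
$$
where $z$ ranges over an open subset of a Euclidean space. Consider the submanifold through $x^*$ on which only $z$ varies. On it, $\sum\mu_iw_i=(\sum\mu_i)w_m$. Its tangent space at $x^*$ is given by $dw_1=\dots=dw_m$, and the relation forces the common value to be zero. By \eqref{firstvar}, this tangent space is $\cJ^\perp$. Thus the Hessian $\partial_z^2w_m(x^*)$ is a positive multiple of $I|_{\cJ^\perp}$. By Lemma \ref{lem_index}$(c)$, it is negative definite on a subspace $\Lambda$ of dimension $n+1$.

Let $\xi(x)\in\Lambda$ be the gradient of $w_m$ along $\Lambda$. Take $O$, $a_0$, $\nu$ small. For $x\in O$, a unit vector $e\in\Lambda$ and $0\leq a\leq a_0$, the shift $z\mapsto z+ae$ adds the same quantity to all the $w_i$. By Taylor's formula this quantity is at most $a\langle\xi(x),e\rangle-\nu a^2$.

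Extend $\xi\circ\psi$ continuously to $P$ and approximate it by a smooth map. Since $\dim P<\dim\Lambda$, Sard's theorem allows us to choose the approximation $\tilde\xi$ nowhere zero, with
$$
|\tilde\xi-\xi\circ\psi|\leq\tfrac12\min_{P'}|F\circ\psi|\qquad\text{on }P' .
$$
Let $\psi_a$ be the shift of $\psi$ by $ae$, where $e=-\tilde\xi/|\tilde\xi|$. Then $\langle\xi\circ\psi,e\rangle\leq\frac12|F\circ\psi|$, and \eqref{local} follows.

$(c)$ Choose such neighborhoods $O_1,\dots,O_N$, with common constants $a_0$, $\nu$, $C$, and continuous functions $\chi_l$ with values in $[0,1]$ and compact support in $O_l$, so that the interiors of the sets $\{\chi_l=1\}$ cover $\cK$. Take $a_*\in(0,a_0]$ so small that each closed ball of radius $NCa_*$ centered in $\cK$ lies in one of these sets and satisfies $r/2<\theta_i<2r$ for all $i$.

For $l=1,\dots,N$ in turn, let $\psi$ be the current map. Apply the claim on $P'=\psi^{-1}(\operatorname{supp}\chi_l)$, stopping the homotopy of the point $p$ at $a=a_*\chi_l(\psi(p))$, and leave $\psi$ unchanged outside $P'$. The total displacement is at most $NCa_*$ and $F$ stays negative, so the homotopy remains in $\cT$. Each step replaces $F$ by at most $F/2$, and for each $p$ some step replaces it by at most $-\nu a_*^2$. Therefore we can take $\eps=2^{-N}\nu a_*^2$.
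\end{proof}

A \emph{family of timelike rays} is a continuous map $c\colon P\times[0,\infty)\to M$ such that every $c(p,\cdot)$ is a timelike curve of infinite $h$-length.

\begin{proposition}\label{prop_lift}
For every $n\geq0$ there are $\delta,T_*>0$ with the following property. Let $P$ be a closed manifold with $\dim P\leq n$, let $c$ be a family of timelike rays, and let $\Delta\colon P\times[0,1]\to M$ be a continuous map with
$$
\Delta(p,0)=c(p,0),\qquad \rho(\Delta(p,t),\Delta(p,0))\leq\delta .
$$
Then there is a homotopy of $c$ through families of timelike rays during which the initial points first stay fixed and then follow $\Delta$. It changes only an initial arc of each ray, of $h$-length at most $T_*$, and it is stationary outside a compact subset of $P\times[0,\infty)$. The same holds for past-directed rays.
\end{proposition}

\begin{proof}
Put $s_0=0$, and let $s_i(p)$ be the first $s>s_{i-1}(p)$ at which $\theta\big(v(c(p,s_{i-1}),c(p,s))\big)=r$. By (S2), this expression increases strictly from $0$ to $2r$ before the curve leaves the ball of radius $5r$. Hence $s_i$ is well defined and continuous in $p$, and the arc over $[s_{i-1},s_i]$ has $h$-length at most $2r$. The points $x_i=c(p,s_i(p))$, $0\leq i\leq m$, define a continuous map $P\to\cK\cap\{F<0\}$. Put $T_*=2mr$.

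First replace the arc over $[s_{i-1},s]$ by its chord, and let $s$ run from $s_{i-1}$ to $s_i$. By (S2), this deforms the arc over $[0,s_m]$ into the polygon through timelike curves. Next deform the polygon by Lemma \ref{lem_chain}, so that $F\leq-\eps$. The set $\overline\cT\cap\{F\leq-\eps\}$ is compact. So there is $\delta>0$, independent of $P$ and $c$, such that the first chord remains future timelike when $x_0$ is moved by at most $\delta$. Finally, move $x_0$ along $\Delta$.

For past-directed rays, reverse the time orientation and take the smaller of the two values of $\delta$.
\end{proof}

\section{Timelike Geodesics}\label{sec_time}

A lightlike ray is a lightlike geodesic, inextendible in one direction, no two points of which are joined by a timelike curve. We use the following result of Minguzzi \cite{Min}.

\begin{theorem}\label{th_min}
A connected time-oriented Lorentzian manifold without lightlike rays is either globally hyperbolic or totally vicious. The latter means that every point can be reached from every point by a timelike curve.
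\end{theorem}

Beyond its first conjugate point, a lightlike geodesic is joined to its initial point by timelike curves \cite[Proposition 10.48]{ON}. So Lemmas \ref{lem_index} and \ref{lem_growth} show that Theorem \ref{th_min} applies to the universal covering $\widetilde M$.

\begin{proposition}\label{prop_time}
If $M$ has no contractible closed timelike curve, then $q_0$ and $q_1$ are joined by timelike geodesics of arbitrarily large length.
\end{proposition}

\begin{proof}
In this case $\widetilde M$ is globally hyperbolic. Let $c$ be the trajectory of $K$ in $\widetilde M$ such that $c(0)$ is a lift of $q_0$. It has unit speed for both $g$ and $h$. Take $\delta$, $T_*$ from Proposition \ref{prop_lift} with $n=0$, and an integer $N\geq\diam(M,h)/\delta$.

For any $L>0$, some lift $y$ of $q_1$ lies within distance $N\delta$ of $c(L+NT_*)$. Apply Proposition \ref{prop_lift} $N$ times to the projection of the past-directed ray $s\mapsto c(L+NT_*-s)$, and lift the homotopies. In this way we move the initial point of the ray to $y$ without changing its part from $c(L)$ on. We obtain a timelike curve from $c(0)$ to $y$ of Lorentzian length at least $L$. By the Avez--Seifert theorem \cite[Theorem 6.1]{BEE}, the supremum of the lengths of such curves in a globally hyperbolic manifold is attained on a timelike geodesic. Its projection to $M$ is the required geodesic.
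\end{proof}

\section{Spacelike Geodesics}\label{sec_space}

Suppose now that $M$ contains a contractible closed timelike curve. By Theorem \ref{th_min}, $\widetilde M$ is totally vicious. Close up a short timelike arc through a lift of $q_0$ and round off the corners. This gives a smooth $1$-periodic timelike curve $c_0\colon\R\to M$ with $c_0(0)=q_0$, which is contractible as a loop.

Let $\Omega$ be the space of continuous paths from $q_0$ to $q_1$. Let $\Omega^L$ be the space of piecewise smooth paths with $\int_0^1|\dot\gamma|^2dt<L$, topologized as in \cite[\S16]{Mil}. All homology has coefficients in $\Z_2$. Fix a nonzero class $\alpha\in H_j(\Omega)$ and put
$$
\ell(\alpha)=\inf\{L \mid \alpha\text{ lies in the image of }H_j(\Omega^L)\}\geq0 .
$$
By Thom's theorem \cite{Thom}, $\alpha=\beta_*[B]$ for some closed $j$-dimensional manifold $B$ and continuous map $\beta\colon B\to\Omega$.

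The construction of a geodesic from $\alpha$ has four steps:
\begin{enumerate}
\item[(a)] extend the paths of $\beta$ to infinite timelike strips of bounded width;
\item[(b)] use the strips to build a cycle on which a discrete action is bounded above, uniformly in the number of nodes;
\item[(c)] obtain by minimax a $g_\lambda$-geodesic of bounded action and index, with $\lambda$ small;
\item[(d)] let $\lambda\to0$, using Proposition \ref{prop_bound}.
\end{enumerate}
The saddle geometry in (b) is analogous to that of \cite{BFM}; the strips replace the global splitting used there.

\subsection{Timelike Strips}

\begin{lemma}\label{lem_strip}
There is a continuous map $\sigma\colon B\times\R\times[0,1]\times\R\to M$, $(b,\tau,t,s)\mapsto\sigma(b,\tau,t,s)$, such that:
\begin{itemize}
\item[$(1)$] $\sigma(b,\tau,0,0)=q_0$ and $\sigma(b,\tau,1,\tau)=q_1$;
\item[$(2)$] $\sigma$ is uniformly Lipschitz in $t$ and piecewise smooth in $s$, and all the vectors $\partial_s\sigma$ lie in one compact set of future timelike vectors;
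\item[$(3)$] the map $b\mapsto\sigma(b,0,\cdot,0)\in\Omega$ is homotopic to $\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $P=B\times(\R/\Z)$, and define $\Delta\colon P\times[0,1]\to M$ as follows. For $t\leq1/2$, let $\Delta(b,\tau,t)$ be a contraction of the loop $c_0(\tau)$ to $q_0$ that is constant at $\tau=0$. For $t\geq1/2$, let $\Delta(b,\tau,t)=\beta(b)(2t-1)$.

Take $\delta$ from Proposition \ref{prop_lift} with $n=j+1$, and divide $[0,1]$ into intervals on which $\Delta$ moves by at most $\delta$. Start with the curves $s\mapsto c_0(\tau+s)$. On each interval in turn, apply the proposition to the halves $s\geq0$ and $s\leq0$ simultaneously. We obtain a continuous map $\Gamma(b,\tau,t,s)$, timelike in $s$, and a number $S$ such that
$$
\Gamma(b,\tau,t,s)=c_0(\tau+s)\quad\text{if }t=0\text{ or }|s|\geq S,\qquad\quad \Gamma(b,\tau,t,0)=\Delta(b,\tau,\varphi(t)),
$$
where $\varphi$ is a nondecreasing map of $[0,1]$ onto itself.

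It remains to regularize $\Gamma$. It is uniformly continuous, so by (S2), for large $N$ the consecutive points $y_i=\Gamma(b,\tau,t,i/N)$, $i\in\Z$, are joined by timelike chords. Only finitely many of the maps $y_i$ depend on $t$. Replace them by their interpolations along $h$-geodesics over a fine subdivision of the $t$-interval. The new maps are Lipschitz in $t$ and have the same values at $t=0,1$. By compactness of $P\times[0,1]$, the chords remain timelike if the subdivision is fine enough. Let $\Gamma_1$ be the family of polygons with these vertices at $s=i/N$. It has the properties listed in $(2)$.

At $t=0$ the polygon $\Gamma_1$ is inscribed in the smooth curve $c_0(\tau+\cdot)$. If $N$ was chosen large, the two curves and their velocities are uniformly close. So interpolation along $h$-geodesics is a homotopy from the curve to the polygon that also has the properties listed in $(2)$. Let $\Gamma_2$ be this homotopy followed by $\Gamma_1$, with $t$ rescaled to $[0,1]$. Put
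$$
\sigma(b,\tau,t,s)=\Gamma_2(b,\tau,t,s-\tau).
$$
Then $\sigma(b,\tau,0,0)=c_0(0)=q_0$ and $\sigma(b,\tau,1,\tau)=\Delta(b,\tau,1)=q_1$. The path $\sigma(b,0,\cdot,0)$ is uniformly close to a reparameterization of $\beta(b)$ that does not depend on $b$. This gives $(3)$.
\end{proof}

\subsection{The Discrete Action}

Choose a smooth function $\chi\colon M\times M\to[0,1]$ equal to $1$ for $\rho\leq r$ and to $0$ for $\rho\geq2r$. The functions
$$
\widehat W_\lambda=\chi W_\lambda+(1-\chi)(1-\lambda)\diam(M,h)^2,\qquad u=\chi\,\theta(v)
$$
are smooth on all of $M\times M$. On the closed manifold
$$
X=\{(x_0,\dots,x_k)\in M^{k+1}\mid x_0=q_0,\ x_k=q_1\}
$$
define
$$
f_\lambda=k\sum_{i=1}^k\widehat W_\lambda(x_{i-1},x_i),\qquad E=k\sum_{i=1}^k\rho(x_{i-1},x_i)^2,\qquad U=\big(u(x_{i-1},x_i)\big)_{i=1}^k\colon X\to\R^k .
$$
If $u=0$, then $\chi=0$ or $\theta(v)=0$. So \eqref{firstvar} and (S3) give
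\begin{equation}\label{basic}
\partial_\lambda f_\lambda\leq-E\ \text{ on }X,\qquad\quad f_\lambda\geq E/4\ \text{ on }Z=U^{-1}(0).
\end{equation}

Consider the ball $D=\{e\in\R^k\mid k|e|^2\leq R^2\}$. For $e\in D$ put $s_0=0$ and $s_i=e_1+\dots+e_i$. By Lemma \ref{lem_strip}$(1)$, the formula
$$
x_i=\sigma(b,s_k,i/k,s_i),\qquad i=0,\dots,k,
$$
defines a continuous map $\Phi\colon B\times D\to X$.

\begin{lemma}\label{lem_cycle}
There are $C,R>0$ such that for all sufficiently large $k$
\begin{align*}
&f_0\circ\Phi\leq C,\qquad\ \, E\circ\Phi\leq C(1+R^2)&&\text{on }B\times D,\\
&f_0\circ\Phi<-1,\qquad\langle U\circ\Phi,e\rangle>0&&\text{on }B\times\partial D .
\end{align*}
\end{lemma}

\begin{proof}
For fixed $R$ and large $k$, the increments $|e_i|\leq R/\sqrt k$ are small, and so $\rho(x_{i-1},x_i)<r$. Pass from $x_{i-1}$ to $x_i$ by changing first $s$ and then $t$. By Lemma \ref{lem_strip}$(2)$,
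$$
v(x_{i-1},x_i)=e_i\xi_i+O(1/k),
$$
where $\xi_i$ is the mean value of $\frac{d}{ds}v\big(x_{i-1},\sigma(b,s_k,(i-1)/k,s)\big)$ between $s_{i-1}$ and $s_i$ (a one-sided derivative if $e_i=0$). For some $a>0$ depending only on $\sigma$, these derivatives lie in the compact convex set
$$
\{\xi\in T_{x_{i-1}}M\mid g(\xi,\xi)\leq-2a,\ a\leq\theta(\xi)\leq1/a\},
$$
and hence so does $\xi_i$. Therefore, with a constant $C$ depending only on $\sigma$,
$$
W_0(x_{i-1},x_i)\leq-ae_i^2+\frac{C}{k^2},\qquad
\rho(x_{i-1},x_i)^2\leq C\Big(e_i^2+\frac1{k^2}\Big),\qquad
u(x_{i-1},x_i)\,e_i\geq ae_i^2-\frac{C|e_i|}{k}.
$$
Summing and using $\sum|e_i|\leq\sqrt k\,|e|\leq R$, we get
$$
f_0\circ\Phi\leq C-ak|e|^2,\qquad E\circ\Phi\leq C(1+R^2),\qquad k\langle U\circ\Phi,e\rangle\geq ak|e|^2-CR .
$$
It suffices to take $R$ with $aR^2>C+1+CR$.
\end{proof}

\subsection{Minimax}

From now on $C$ and $R$ are fixed and $k$ is large. Put
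$$
Y=\{f_{1/2}<C+1\},\qquad A=\{f_0<-1\},\qquad \zeta=\Phi_*[B\times D]\in H_{k+j}(Y,A).
$$
Since $f_\lambda$ is nonincreasing in $\lambda$, we have $A\subset\{f_\lambda<c\}\subset Y$ for all $c\in[-1,C+1]$. We say that a set $Y'$ with $A\subset Y'\subset Y$ \emph{carries} $\zeta$ if $\zeta$ lies in the image of $H_{k+j}(Y',A)$.

\begin{lemma}\label{lem_lower}
If $c\in[-1,C+1]$ and $\{f_\lambda<c\}$ carries $\zeta$, then $c\geq\ell(\alpha)/4$.
\end{lemma}

\begin{proof}
Fix $L_1>\max\{4(C+1),\,C(1+R^2)\}$ and put $Q=\{E<L_1\}$. For large $k$, consecutive vertices of any $x\in Q$ are at distance less than $r$. Joining them by minimizing $h$-geodesics, each traversed in time $1/k$, gives a continuous map $\pi\colon Q\to\Omega$. The path $\pi(x)$ has energy $E(x)$.

By \eqref{basic}, $A\cap Z=\emptyset$ and $Y\cap Z\subset Q$. Let $\omega$ be the generator of $H^k(\R^k,\R^k\setminus0)$. Consider the composition
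\begin{equation}\label{comp}
H_{k+j}(Y,A)\to H_{k+j}(Y,Y\setminus Z)\cong H_{k+j}\big(Y\cap Q,(Y\cap Q)\setminus Z\big)\xrightarrow{\ \frown U^*\omega\ }H_j(Y\cap Q)\xrightarrow{\ \pi_*\ }H_j(\Omega),
\end{equation}
where the isomorphism is excision. The image of $\Phi$ lies in $Y\cap Q$. By the last inequality of Lemma \ref{lem_cycle}, the map $U\circ\Phi$ is linearly homotopic to $(b,e)\mapsto e$ as a map of pairs $(B\times D,B\times\partial D)\to(\R^k,\R^k\setminus0)$. Hence \eqref{comp} sends $\zeta$ to $\pi_*\Phi_*[B\times\{0\}]$. This class equals $\alpha$ by Lemma \ref{lem_strip}$(3)$, because $\pi(\Phi(b,0))$ is a fine polygon inscribed in $\sigma(b,0,\cdot,0)$.

Now let $Y'=\{f_\lambda<c\}$ and $Q'=\{E<4c\}\subset Q$. By \eqref{basic}, $Y'\cap Z\subset Q'$. So \eqref{comp} is also defined for $Y'$, $Q'$, and it commutes with the inclusions. If $Y'$ carries $\zeta$, then $\alpha\in\pi_*H_j(Y'\cap Q')$. Thus $\alpha$ comes from $\Omega^{4c}$.
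\end{proof}

We next find a critical point of $f_\lambda$ with short steps. The argument is a version of Struwe's monotonicity trick \cite{Struwe}.

\begin{lemma}\label{lem_crit}
For every $\eta\in(0,1/2]$ there are $\lambda\in[0,\eta]$ and a critical point $x$ of $f_\lambda$, of Morse index at most $k+j$, such that
$$
\ell(\alpha)/4\leq f_\lambda(x)\leq C,\qquad E(x)\leq(C+1)/\eta .
$$
\end{lemma}

\begin{proof}
Embed $X$ in a Euclidean space, and put $\tilde f_\lambda=f_\lambda+\psi$, where $\psi$ is a linear function with $\eps=\max_X|\psi|<1/4$. For almost every such $\psi$, the map $(\lambda,x)\mapsto d_x\tilde f_\lambda$ is transverse to the zero section of $T^*X$. By Sard's theorem, $\tilde f_\lambda$ is then a Morse function for almost every $\lambda\in(0,\eta)$. Define
$$
c(\lambda)=\inf\big\{c\in[-1/2,\,C+1/2]\ \big|\ \{\tilde f_\lambda<c\}\text{ carries }\zeta\big\}.
$$
This function is nonincreasing, and Lemmas \ref{lem_cycle} and \ref{lem_lower} give
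$$
\ell(\alpha)/4-\eps\leq c(\lambda)\leq C+\eps .
$$

If $\tilde f_\lambda$ is a Morse function, it has a critical point of index $k+j$ on the level $c(\lambda)$. Indeed, otherwise for $c_-<c(\lambda)<c_+$ close to $c(\lambda)$ the group $H_{k+j}(\{\tilde f_\lambda<c_+\},\{\tilde f_\lambda<c_-\})$ would vanish. By the exact sequence of the triple, $\{\tilde f_\lambda<c_-\}$ would then carry $\zeta$.

We have $\int_0^\eta|c'(\lambda)|\,d\lambda<C+1$. So there is $\lambda_*\in(0,\eta)$ such that $\tilde f_{\lambda_*}$ is a Morse function, $c'(\lambda_*)$ exists, and $|c'(\lambda_*)|\leq(C+1)/\eta$. Near $\lambda_*$ the critical points are nondegenerate and form finitely many smooth branches. Hence one branch $x(\lambda)$ of index $k+j$ satisfies $\tilde f_\lambda(x(\lambda))=c(\lambda)$ along a sequence $\lambda\to\lambda_*$, $\lambda\neq\lambda_*$. It follows that
$$
\tilde f_{\lambda_*}(x(\lambda_*))=c(\lambda_*),\qquad (\partial_\lambda f_\lambda)|_{\lambda_*}(x(\lambda_*))=c'(\lambda_*).
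$$
By \eqref{basic}, $E(x(\lambda_*))\leq(C+1)/\eta$. Finally, let $\psi\to0$ and pass to a convergent subsequence in the compact set $[0,\eta]\times X$. The Morse index does not increase in the limit.
\end{proof}

\begin{proposition}\label{prop_space}
If $M$ contains a contractible closed timelike curve, then for every nonzero $\alpha\in H_j(\Omega)$ the problem \eqref{pr1}, \eqref{pr2} has a solution with $g(\dot\gamma,\dot\gamma)\geq\ell(\alpha)/4$.
\end{proposition}

\begin{proof}
Given $\eta\in(0,1/2]$, take $k$ large enough for the preceding lemmas and such that $(C+1)/(\eta k)<r^2$. The critical point $x$ of Lemma \ref{lem_crit} then has $\rho(x_{i-1},x_i)<r$ for all $i$. So near $x$ the function $f_\lambda$ coincides with \eqref{broken} for $t_i=i/k$. By \eqref{firstvar}, the chords form an unbroken $g_\lambda$-geodesic $\gamma_\eta\colon[0,1]\to M$ from $q_0$ to $q_1$. It satisfies
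$$
\lambda\leq\eta,\qquad \ell(\alpha)/4\leq g_\lambda(\dot\gamma_\eta,\dot\gamma_\eta)=f_\lambda(x)\leq C,\qquad \ind\gamma_\eta\leq j+1 .
$$
The constant $C$ depends neither on $k$ nor on $\eta$. By Proposition \ref{prop_bound}, the speeds $|\dot\gamma_\eta|$ are uniformly bounded as $\eta\to0$. Hence a subsequence converges in $C^1$ to the required $g$-geodesic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_main}]
By Propositions \ref{prop_time} and \ref{prop_space}, it remains to show that $\ell(\alpha)$ takes arbitrarily large values. The total homology $H_*(\Omega)$ is infinite-dimensional. If $\pi_1(M)$ is infinite, this holds already for $H_0(\Omega)$. If $\pi_1(M)$ is finite, it follows from Serre's theorem \cite{Serre}, applied to $\widetilde M$: the loop space of a closed simply connected manifold of positive dimension has nonzero homology in infinitely many degrees, over any field.

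On the other hand, $\Omega^L$ can be deformed into a compact subset of a finite-dimensional manifold of broken $h$-geodesics \cite[\S16]{Mil}. So the image of $H_*(\Omega^L)$ in $H_*(\Omega)$ is finite-dimensional. Thus for every $L$ there are $j$ and $\alpha\in H_j(\Omega)$ with $\ell(\alpha)\geq L$.
\end{proof}

\section{Curvature Conditions and Homogeneous Manifolds}\label{sec_appl}

\subsection{Energy Conditions}

\begin{corollary}
Let $(M,g)$ be a compact connected Lorentzian manifold of dimension at least $3$ whose lightlike geodesics are complete. Suppose that $\Ric(v,v)\geq0$ for all lightlike $v$, and that along each inextendible lightlike geodesic the operator induced by $\cR(\cdot,\dot\gamma)\dot\gamma$ on $\dot\gamma^\perp/\R\dot\gamma$ is nonzero somewhere. Then any two points are joined by infinitely many geodesics. Both curvature assumptions hold if $\Ric(v,v)>0$ for all lightlike $v$.
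\end{corollary}

\begin{proof}
These assumptions imply (C) by the focusing theorem of Hawking and Penrose \cite[Chapter 12]{BEE}. The last sentence holds because the trace of the operator is $\Ric(\dot\gamma,\dot\gamma)$.
\end{proof}

\begin{corollary}
On a compact connected manifold, the Lorentzian metrics satisfying {\rm(C)} form a $C^2$-open, conformally invariant set of geodesically connected metrics.
\end{corollary}

\begin{proof}
Unparameterized lightlike geodesics and their conjugate points are conformally invariant \cite[Theorem 2.36]{MS}. Geodesics and Jacobi fields depend continuously on the metric in the $C^2$ topology, so $\ind\gamma$ is also lower semicontinuous with respect to the metric. By compactness, the inequality $\ind\gamma\geq1$ for lightlike geodesics of $h$-length $T_1$ persists for nearby metrics. By Lemma \ref{lem_index}$(c)$, it implies (C).
\end{proof}

\subsection{Homogeneous Manifolds}

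For left-invariant Riemannian metrics, the next statement and the test field in its proof are due to Le Brigant, Lichtenfelz and Preston \cite[Theorem 3.2]{LLP}. In the lightlike case the test field must in addition be orthogonal to the geodesic.

\begin{proposition}\label{prop_hom}
Let a compact connected Lie group $G$ act transitively by isometries on a Lorentzian manifold $M$, and regard the elements of its Lie algebra $\fg$ as Killing fields. Let $\gamma$ be an inextendible lightlike geodesic whose momentum $\mu(X)=g(X,\dot\gamma)$, $X\in\fg$, does not vanish on $[\fg,\fg]$. Then $\gamma$ contains a pair of conjugate points.
\end{proposition}

\begin{proof}
The momentum is constant and the Killing fields span every tangent space of the compact manifold $M$. Hence $\dot\gamma$ stays in a compact set, and $\gamma$ is defined on $\R$.

Identify $\mu$ with an element of $\fg$ by an invariant inner product. The operator $\ad\mu$ is skew-symmetric and nonzero. Take $X\neq0$ in its image and put $Y=[\mu,X]\neq0$. Then
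$$
\mu(X)=\mu(Y)=0,\qquad \mu([X,Y])=\langle[\mu,X],Y\rangle\neq0 .
$$
So $X$ and $Y$ restrict to Jacobi fields orthogonal to $\dot\gamma$. By the Killing equation, their Wronskian $\omega=g(X,Y')-g(X',Y)$ equals $\pm\mu([X,Y])$. Interchanging $X$ and $Y$ if necessary, we assume that $\omega>0$.

For $V=aX+bY$, where the functions $a$, $b$ vanish at the ends of an interval, integration by parts gives
$$
I(V,V)=\int\Big(g(\dot aX+\dot bY,\dot aX+\dot bY)+\omega\,(\dot ab-a\dot b)\Big)dt .
$$
Take $a=\cos\eps t-1$ and $b=\sin\eps t$ on $[0,2\pi/\eps]$. Since $X$, $Y$ are bounded, $I(V,V)=O(\eps)-2\pi\omega<0$ for small $\eps$. The index theorem now gives a conjugate point.
\end{proof}

\begin{theorem}\label{th_hom}
A compact connected homogeneous Lorentzian manifold with finite fundamental group satisfies {\rm(C)}. Any two of its points are joined by spacelike geodesics of arbitrarily large length.
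\end{theorem}

\begin{proof}
The universal covering is compact and homogeneous, so we may assume that $M$ is simply connected. By Montgomery's theorem \cite{Mon}, a connected Lie group acting transitively on a compact simply connected manifold contains a compact connected transitive subgroup $G$. The quotient $M/[G,G]$ is a torus, and $M$ fibers over it with connected fibers. Since $M$ is simply connected, this torus is a point. So we can replace $G$ by the semisimple group $[G,G]$.

Now $[\fg,\fg]=\fg$, and a nonconstant geodesic has nonzero momentum. Proposition \ref{prop_hom} gives (C). A compact time-oriented Lorentzian manifold contains a closed timelike curve \cite[Lemma 14.10]{ON}, and here that curve is contractible. It remains to apply Theorem \ref{th_main}.
\end{proof}

\begin{example}\label{ex_su2}
Consider the metric of \cite{AS} on $\SU(2)$, and let $(x_1+iy_1,\ x_2+iy_2)$ be the first row of a matrix in this group. In the notation of \cite[Theorems 2 and 3]{AS}, the timelike and lightlike geodesics from $\Id$ satisfy
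$$
y_1^2+x_2^2=\frac{a^2+c^2}{m^2}\,\sin^2\frac{mt}{2}.
$$
The coefficient equals $\sinh^2\theta_0/\cosh2\theta_0<1/2$ in the timelike case and $1/2$ in the lightlike case. So these geodesics miss the open set $\{y_1^2+x_2^2>1/2\}$, although every point is reached by timelike curves. By Theorem \ref{th_hom}, every point is reached by infinitely many spacelike geodesics. Thus spacelike geodesics cannot be replaced by timelike or lightlike ones in Theorem \ref{th_main}.
\end{example}

\subsection{Compact Lie Groups}

\begin{proposition}\label{prop_counter}
Let $G$ be a compact connected Lie group, and let $G_1$ be a closed connected normal subgroup with Lie algebra $\fg_1$ and complementary ideal $\fg_2\neq0$. Suppose that there are an abelian subalgebra $\ft\subset\fg_1$ with $\dim\ft=\dim\fg_2$ and an element $w\in G_1$ with $\Ad_w|_\ft=-1$. Then $G$ has a left-invariant pseudo-Riemannian metric with exactly $\dim\ft$ negative squares that is not geodesically connected.
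\end{proposition}

\begin{proof}
Fix an invariant inner product on $\fg_1$ and a linear isomorphism $A\colon\fg_2\to\ft$. Define the metric by
$$
g(X+Y,X+Y)=\langle X^\perp,X^\perp\rangle+2\langle X,AY\rangle,\qquad X\in\fg_1,\quad Y\in\fg_2,
$$
where $X^\perp$ is the component of $X$ orthogonal to $\ft$. This form is nondegenerate, has the stated signature, and is invariant under $\Ad(\exp\ft)$. So for $\xi\in\ft$ both the left-invariant field $\xi^L$ and the right-invariant field $\xi^R$ are Killing fields.

Take $Y_0\in\fg_2$ with $\exp Y_0\notin G_1$, and suppose that a geodesic $\gamma$ joins $\Id$ to $q_1=w\exp Y_0$. The fields $\xi^L$, $\xi^R$ are equal at $\Id$ and opposite at $q_1$. Hence the constants $g(\xi^L,\dot\gamma)$ and $g(\xi^R,\dot\gamma)$ vanish. Writing $\gamma^{-1}\dot\gamma=X(t)+Y(t)$, we get $\langle\xi,AY(t)\rangle=0$ for all $\xi\in\ft$, that is, $Y(t)\equiv0$. So $\gamma$ stays in $G_1$, while $q_1\notin G_1$.
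\end{proof}

\begin{theorem}\label{th_groups}
Let $G$ be a compact connected Lie group with $\dim G\geq2$. All left-invariant Lorentzian metrics on $G$ are geodesically connected if and only if $G$ is abelian or semisimple.
\end{theorem}

\begin{proof}
On a torus, the geodesics from the identity are the one-parameter subgroups, and they cover the group. A compact semisimple group has finite fundamental group, so Theorem \ref{th_hom} applies.

In the remaining case there is a homomorphism of $G$ onto the circle. Let $G_1$ be the identity component of its kernel. Then $\dim\fg_2=1$, and $\fg_1\supset[\fg,\fg]\neq0$ contains a copy of $\su(2)$. Let $\ft$ be a line in this copy, and let $w$ be an element of the corresponding subgroup that acts on it as the rotation by $\pi$ about a perpendicular line. Proposition \ref{prop_counter} gives a Lorentzian metric that is not geodesically connected.
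\end{proof}

\begin{example}
For $G=\SU(2)\times S^1$ and $G_1=\SU(2)$, the metric of Proposition \ref{prop_counter} is Lorentzian. It is complete by conservation of momentum, and it is not geodesically connected. The orthogonal complement of $[\fg,\fg]$ is the lightlike line $\ft$. So by Proposition \ref{prop_hom}, all lightlike geodesics other than the left cosets of $\exp\ft$ have conjugate points. Thus Theorem \ref{th_main} becomes false if (C) is allowed to fail on just one lightlike geodesic through each point.
\end{example}

\begin{example}
Let $G=\SU(2)^4$, let $G_1$ be the product of the first three factors, and let $\ft$ be the Lie algebra of a maximal torus of $G_1$. Proposition \ref{prop_counter} gives a left-invariant metric with three negative squares that is not geodesically connected. Thus Theorem \ref{th_hom} does not extend to arbitrary signature.
\end{example}

\begin{thebibliography}{99}

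\bibitem{AS}
A.Z. Ali, Yu.L. Sachkov, {\it The Lorentzian Problem on the Group $\SU(2)$}, arXiv:2607.11592.

\bibitem{Serre}
J.-P. Serre, {\it Homologie singuli\`ere des espaces fibr\'es. Applications}, Ann. of Math., 1951, Volume 54, 425--505.

\bibitem{S1}
M. S\'anchez, {\it Geodesic Connectedness of Semi-Riemannian Manifolds}, Nonlinear Anal., 2001, Volume 47, 3085--3102.

\bibitem{BFM}
V. Benci, D. Fortunato, A. Masiello, {\it On the Geodesic Connectedness of Lorentzian Manifolds}, Math. Z., 1994, Volume 217, 73--93.

\bibitem{BC}
R. Bartolo, E. Caponio, {\it Geodesic Connectedness of Globally Hyperbolic Spacetimes with a Causal Killing Vector Field}, arXiv:2611.12207.

\bibitem{CFH}
I.P. Costa e Silva, J.L. Flores, K.P.R. Honorato, {\it Path-Lifting Properties of the Exponential Map with Applications to Geodesics}, Rev. Mat. Iberoam., 2023, Volume 39, 1493--1517.

\bibitem{CMP}
E. Caponio, A. Masiello, P. Piccione, {\it Some Global Properties of Static Spacetimes}, Math. Z., 2003, Volume 244, 457--468.

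\bibitem{S2}
M. S\'anchez, {\it On Causality and Closed Geodesics of Compact Lorentzian Manifolds and Static Spacetimes}, Differential Geom. Appl., 2006, Volume 24, 21--32.

\bibitem{ON}
B. O'Neill, {\it Semi-Riemannian Geometry with Applications to Relativity}, New York: Academic Press, 1983.

\bibitem{Helfer}
A.D. Helfer, {\it Conjugate Points on Spacelike Geodesics or Pseudo-Self-Adjoint Morse--Sturm--Liouville Systems}, Pacific J. Math., 1994, Volume 164, 321--350.

\bibitem{BEE}
J.K. Beem, P.E. Ehrlich, K.L. Easley, {\it Global Lorentzian Geometry}, 2nd ed., New York: Marcel Dekker, 1996.

\bibitem{ABL}
A.A. Agrachev, F. Boarotto, A. Lerario, {\it Homotopically Invisible Singular Curves}, arXiv:1603.08937.

\bibitem{Min}
E. Minguzzi, {\it Chronological Spacetimes without Lightlike Lines Are Stably Causal}, Comm. Math. Phys., 2009, Volume 288, 801--819.

\bibitem{Mil}
J. Milnor, {\it Morse Theory}, Princeton: Princeton University Press, 1963.

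\bibitem{Thom}
R. Thom, {\it Quelques propri\'et\'es globales des vari\'et\'es diff\'erentiables}, Comment. Math. Helv., 1954, Volume 28, 17--86.

\bibitem{Struwe}
M. Struwe, {\it The Existence of Surfaces of Constant Mean Curvature with Free Boundaries}, Acta Math., 1988, Volume 160, 19--64.

\bibitem{MS}
E. Minguzzi, M. S\'anchez, {\it The Causal Hierarchy of Spacetimes}, in: Recent Developments in Pseudo-Riemannian Geometry, Z\"urich: EMS, 2008, 299--358.

\bibitem{LLP}
A. Le Brigant, L. Lichtenfelz, S.C. Preston, {\it Conjugate Points on Lie Groups with Left-Invariant Metrics}, arXiv:2408.03854.

\bibitem{Mon}
D. Montgomery, {\it Simply Connected Homogeneous Spaces}, Proc. Amer. Math. Soc., 1950, Volume 1, 467--469.

\end{thebibliography}
\end{document}
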